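\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{When Can One-Point Feedback Beat Quadratic Dimension Dependence under Stationary Gaussian Noise?}
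\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ye} obtain one-point zeroth-order (ZO) complexities that are linear in the dimension $d$ for exact function values and quadratic for noisy ones. They ask for broader conditions under which the linear rate survives noise. We determine the optimal dimension dependence for every additive stationary Gaussian noise sequence with known covariance.

Let $N(d)$ be the least $n\ge d$ for which the $d$ smallest eigenvalues of the covariance of $n$ consecutive noise values sum to at most $n/d$. With a small accuracy and the other problem parameters fixed, the minimax sample complexity is $\Theta(N(d))$ for convex Lipschitz, convex smooth, strongly convex smooth (condition number at least $3$), and nonconvex smooth objectives. If the noise has a spectral density, the complexity is quadratic exactly when the density is essentially bounded away from zero. It is linear if the density vanishes on an interval, and only if it vanishes on a set of positive measure. Zeros of order $\beta$ give $\Theta(d^{1+1/(1+\beta)})$, so every exponent between $1$ and $2$ occurs.

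For $\eps$-stationary points of $L$-smooth functions with initial gap $\Delta$, we also prove a lower bound in terms of the Shannon capacity of the noise. It requires $d\gtrsim L\Delta/\eps^2$, up to a logarithm. In that regime, noise of variance $\sigma_0^2$ with zeros of order $\beta$ has complexity
$\Theta\big(dL\Delta\eps^{-2}(1+dL^2\sigma_0^2\eps^{-4})^{1/(1+\beta)}\big)$.
\end{abstract}

\section{Introduction}

The subject of this paper is the unconstrained problem
\begin{equation}
\min_{x\in\RR^d} f(x),
\end{equation}
when $f$ can be reached only through one noisy value per time step. At time $t$ an algorithm chooses a point $x_t$ and receives
\begin{equation}\label{eq:oracle}
y_t=f(x_t)+\xi_t .
\end{equation}
We take $(\xi_t)$ to be a stationary sequence with variance $\sigma_0^2$. Its terms need not be independent. A slowly drifting offset is one example. Another is a value read as the increment of a cumulative meter: independent reading errors $e_t$ then give $\xi_t=e_t-e_{t-1}$.

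The model \eqref{eq:oracle} is an instance of \emph{one-point feedback} \citep{flaxman}. Under \emph{two-point feedback}, two values share one noise sample, and linear dependence on $d$ is attainable \citep{duchi,shamir17}. The residual estimator of \citet{zhang22} imitates the second value by reusing the previous one:
\begin{equation}\label{eq:res}
g_t=\frac d\alpha\,(y_t-y_{t-1})\,u_t ,
\end{equation}
where $u_t$ is a random unit vector and $y_t$ is measured at the current iterate plus $\alpha u_t$. \citet{chen} interpret this difference as a high-pass filter. \citet{ye} prove that \eqref{eq:res} has complexity linear in $d$ when the values are exact. Their general stochastic bounds are quadratic in $d$, and they close by asking for broader conditions that restore linear dependence.

Temporal correlation is a natural candidate, because it is what makes the previous value useful. The estimator \eqref{eq:res} gains little from it, however. Its noise component satisfies
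\begin{equation}\label{eq:resvar}
\EE\norm{\frac d\alpha(\xi_t-\xi_{t-1})u_t}^2=\frac{d^2}{\alpha^2}\,\EE(\xi_2-\xi_1)^2,
\end{equation}
which is quadratic in $d$ unless the noise is constant in time.

Existing lower bounds do not settle what other methods could gain. For independent Gaussian noise, \citet{shamir13} proves an $\Omega(d^2\eps^{-2})$ bound for smooth strongly convex functions. \citet{rh} prove $\Omega(\min\{d^{5/2}\eps^{-2},d^2\eps^{-4}\})$ for convex Lipschitz functions on a ball. \citet{akhavan} allow arbitrarily dependent noise and obtain the same upper bounds as for independent noise. The closest work is that of \citet{prokhorov}, who give upper and lower bounds for Markovian noise in terms of its mixing time. Those are worst-case bounds over a family of noise processes. Temporally structured probing has been used to reduce the asymptotic covariance of one-point methods \citep{zigzag}. To our knowledge, none of these works answers the following question. \textbf{For a given noise process, what is the best dimension dependence that a one-point algorithm can achieve?}

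\begin{table}[t]
\centering\small
\begin{tabular}{llcccc}
\toprule
Noise & Bound & cvx, Lip & cvx, smooth & $\mu$-cvx, smooth & noncvx, smooth\\
\midrule
independent & \citet{ye} & $d^2\eps^{-4}$ & $d^2\eps^{-3}$ & $d^2\eps^{-2}\log\frac1\eps$ & $d^2\eps^{-6}$\\
\midrule
order $\beta$ & \textbf{upper, here} & $d^{1+\gamma}\eps^{-2-2\gamma}$ & $d^{1+\gamma}\eps^{-1-2\gamma}$ & $d^{1+\gamma}\eps^{-2\gamma}$ & $d^{1+\gamma}\eps^{-2-4\gamma}$\\
order $\beta$ & \textbf{lower, here} & $d^{1+\gamma}\eps^{-2\gamma}$ & $d^{1+\gamma}\eps^{-2\gamma}$ & $d^{1+\gamma}\eps^{-2\gamma}$ & $d^{1+\gamma}\eps^{-2-4\gamma}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity for large $d$ and small $\eps$, with the other parameters fixed and $L\ge3\mu$. ``Order $\beta$'' means Gaussian noise with spectral zeros of order $\beta$ (Definition~\ref{def:zero}), and $\gamma=1/(1+\beta)$. Independent noise has $\gamma=1$. The nonconvex lower bound needs the dimension condition \eqref{eq:dim}.}\label{tb}
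\end{table}

We answer this question for all stationary Gaussian noise with known covariance. The answer is a block length computed from the small eigenvalues of the covariance (Corollary~\ref{cor:dim}). For noise with a spectral density $S$, and with all parameters but $d$ fixed, it reads as follows.
\begin{itemize}
\item \textbf{Quadratic dependence} holds exactly when $\operatorname{ess\,inf}S>0$. This includes stationary autoregressive noise of order one, however close its correlation is to $1$.
\item \textbf{Linear dependence} holds if $S$ vanishes on an interval. It is impossible if $S>0$ almost everywhere.
\item \textbf{Intermediate dependence} $d^{1+1/(1+\beta)}$ holds for zeros of order $\beta$. The cumulative meter, for example, has complexity $\Theta(d^{4/3})$.
\end{itemize}
Table~\ref{tb} adds the dependence on $\eps$. It is tight in the last two columns, and we do not claim that it is tight in the first two.

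The contributions behind these statements are the following.
\begin{itemize}
\item[(i)] \textbf{A block residual estimator.} We correlate the perturbations across time so that $d$ measurements share the quietest modes of the noise. The estimator is unbiased for a smoothed objective, even when $f$ is not differentiable (Lemma~\ref{lem:var}).
\item[(ii)] \textbf{A matching lower bound in the dimension.} No adaptive algorithm can do with fewer queries than a constant fraction of one block (Theorem~\ref{thm:lowcvx}).
\item[(iii)] \textbf{A capacity lower bound for nonconvex problems.} In high dimension, an algorithm must solve $\Omega(L\Delta/\eps^2)$ estimation problems in sequence, at a speed limited by the capacity of the noise (Theorem~\ref{thm:lownc}). For zeros of order $\beta$ this gives the complexity in $d,\eps,L,\Delta$ and $\sigma_0$ up to a constant factor.
\end{itemize}

Several ingredients are borrowed. Placing signal power where noise is weak is classical in communication \citep{shannon} and in input design for linear systems \citep{mehra}. Determinant bounds for Gaussian channels with feedback appear in \citet{cover}. Our upper bounds use the two-stage analysis of \citet{ye} and a fourth-moment argument like that of \citet{shamir17}. The convex hard instance is a bounded perturbation of a quadratic, as in \citet{shamir13}, with the radial cutoff used by \citet{zhang26}. The nonconvex instance builds on the randomly rotated chains of \citet{carmon} and the smooth indicators of \citet{arjevani}.

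\section{Preliminaries}\label{sec:prelim}

This section fixes the model, introduces the block length, and describes the algorithm.

\subsection{Notation and Assumptions}

Norms are Euclidean for vectors and operator norms for matrices. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\log_+=\max\{\log,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $f^*=\inf f$.

\begin{assumption}[Stationary Noise]\label{ass:stat}
The sequence $(\xi_t)$ is centered, has variance $\sigma_0^2$, and $\EE[\xi_s\xi_t]$ depends only on $s-t$. It is independent of $f$ and of the algorithm's random seed. The algorithm knows its covariance.
\end{assumption}

\begin{assumption}[Gaussian Noise]\label{ass:gauss}
The sequence $(\xi_t)$ is jointly Gaussian.
\end{assumption}

Assumption~\ref{ass:stat} is in force throughout. Assumption~\ref{ass:gauss} is needed only for lower bounds. The sample functions $f(x)+\xi$ satisfy both variance assumptions of \citet{ye}, with value variance $\sigma_0^2$ and gradient variance zero.

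\begin{definition}\label{def:class}
We consider four classes, each with a range of parameters. Here $c_0$ is a sufficiently small universal constant.
\begin{itemize}
\item $\cF_1$: convex and $L_0$-Lipschitz, with a minimizer of norm at most $R$; $\eps\le c_0L_0R$.
\item $\cF_2$: convex and $L$-smooth, with a minimizer of norm at most $R$; $\eps\le c_0LR^2$.
\item $\cF_3$: $\mu$-strongly convex and $L$-smooth, with $f(0)-f^*\le\Delta$; $L\ge3\mu$ and $\eps\le c_0\Delta$.
\item $\cF_4$: $L$-smooth, with $f(0)-f^*\le\Delta$; $\eps^2\le c_0L\Delta$.
\end{itemize}
An output $\hat x$ is successful if $f(\hat x)-f^*\le\eps$ in the first three classes, and if $\norm{\nabla f(\hat x)}\le\eps$ in the fourth. Let $T_i$ be the least query budget with which some randomized adaptive algorithm succeeds with probability at least $2/3$ on every $f\in\cF_i$. Queries may lie anywhere in $\RR^d$.
\end{definition}

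Let $\Sigma_n$ be the covariance matrix of $(\xi_1,\dots,\xi_n)$. The noise has \emph{spectral density} $S$ on $\TT=\RR/\mathbb Z$ if $\EE[\xi_s\xi_t]=\int_\TT e^{2\pi i(s-t)\omega}S(\omega)\,d\omega$. We assume that a density exists only in statements that mention it.

\begin{definition}\label{def:zero}
The noise has \emph{zeros of order $\beta\ge0$} if $\sigma_0>0$ and it has a spectral density with
\[
A^{-1}\sigma_0^2\operatorname{dist}(\omega,Z)^\beta\le S(\omega)\le A\sigma_0^2\operatorname{dist}(\omega,Z)^\beta\quad\text{almost everywhere},
\]
for some $A\ge1$ and some finite nonempty $Z\subset\TT$. We then write $\gamma=1/(1+\beta)$. Implied constants in statements about such noise may depend on $\beta$, $A$ and $|Z|$.
\end{definition}

Independent noise has $\beta=0$. Both $e_t-e_{t-1}$ and $e_t+e_{t-1}$ have $\beta=2$.

\subsection{Properties of the Block Length}

\begin{definition}
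For $n\ge d$, let $E_d(n)$ be the sum of the $d$ smallest eigenvalues of $\Sigma_n$. The \emph{block length} at resolution $\delta>0$ is
\begin{equation}
N(d,\delta)=\min\left\{n\ge d:\ E_d(n)\le n\delta^2/d\right\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:N}
$N(d,\delta)$ is nondecreasing in $d$ and nonincreasing in $\delta$. For all positive integers $j,l$,
\begin{align}
N(jd,\delta/l)&\le j^2l^2N(d,\delta),\label{eq:double}\\
N(d,\delta)&\le\max\left\{dl,\ \lceil d^2E_1(l)/\delta^2\rceil\right\}.\label{eq:tdm}
\end{align}
\end{lemma}

Thus changing either argument by a constant factor changes $N$ by a constant factor. For noise with a spectral density and for $p>0$, we also define
\begin{equation}
\sC(p)=\inf_{\lambda>0}\left\{\frac p\lambda+\int_\TT\log_+\frac{\lambda}{S(\omega)}\,d\omega\right\}.
\end{equation}

\begin{remark}
The Shannon capacity at power $p$ is the supremum of $\frac12\int\log(1+q/S)$ over $q\ge0$ with $\int q=p$. The quantity $\sC(p)$ lies between two and four times this capacity. One direction follows from $\log(1+q/S)\le\log_+(\lambda/S)+q/\lambda$. For the other, take $q=(\lambda-S)_+$ with $\int q=p$, and note that $q/\lambda\le\log_+(\lambda/S)$.
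\end{remark}

\begin{proposition}\label{prop:N}
Suppose that the noise has spectral density $S$, and let $\delta>0$.
\begin{enumerate}
\item $N(d,\delta)/d^2\to\delta^{-2}\operatorname{ess\,inf}S$ as $d\to\infty$.
\item If $S$ vanishes on an interval of length $w>0$, then $N(d,\delta)\le3\lceil4d/w\rceil$ for all large $d$. In every case, $\limsup_d d/N(d,\delta)$ is at most the measure of $\{S=0\}$.
\item For zeros of order $\beta$, $N(d,\delta)=\Theta\big(d\,(1+d\sigma_0^2/\delta^2)^\gamma\big)$, uniformly in $d$, $\delta$ and $\sigma_0$.
\end{enumerate}
\end{proposition}

\subsection{One-Point Block Residual Algorithm}

Fix $\delta$ and a smoothing radius $\alpha$, and put $n=N(d,\delta)$ and $\nu=\alpha\sqrt n/d$. Let $\Pi$ project onto $d$ orthonormal eigenvectors of $\Sigma_n$ with the smallest eigenvalues. Its diagonal may be uneven, which would make some perturbations too long. We therefore average over shifts. Let $\Pi^{(s)}$ be the $2n\times2n$ matrix that equals $\Pi$ on rows and columns $s+1,\dots,s+n$ and is zero elsewhere. Set $Q=\frac1n\sum_{s=0}^{n-1}\Pi^{(s)}$. Then
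\begin{equation}\label{eq:Q}
0\preceq Q\preceq I,\qquad \tr Q=d,\qquad Q_{tt}\le d/n,\qquad \tr(Q\Sigma_{2n})=E_d(n),
\end{equation}
where the last identity uses stationarity.

\begin{algorithm}[H]
\caption{One-Point Block Residual ZO Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} starting point $x_1$, radius $\alpha$, resolution $\delta$, step size $\eta$, number of blocks $K$.
\FOR{$k=1,\dots,K$}
\STATE Draw $U=[u_1,\dots,u_{2n}]\in\RR^{d\times2n}$ with independent $\cN(0,Q)$ rows.
\STATE Query $x_k+\nu u_t$ for $t=1,\dots,2n$ in order, obtaining $y_t^+$.
\STATE Query $x_k-\nu u_t$ for $t=1,\dots,2n$ in order, obtaining $y_t^-$.
\STATE Set $g_k=\frac1{2\nu d}\sum_{t=1}^{2n}(y_t^+-y_t^-)u_t$ and $x_{k+1}=x_k-\eta g_k$.
\ENDFOR
\STATE \textbf{Return:} the average of $x_1,\dots,x_K$ (convex cases), or one of them chosen uniformly.
\end{algorithmic}
\end{algorithm}

A block uses $4n$ one-point queries, each at its own time step. The associated smoothed objective is
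\begin{equation}
f_\alpha(x)=\sum_{t=1}^{2n}\frac{Q_{tt}}d\,\EE f(x+\nu u_t).
\end{equation}

\begin{lemma}\label{lem:smooth}
If $f$ is convex, then $f_\alpha$ is convex and $f_\alpha\ge f$. If $f$ is $L_0$-Lipschitz, then $|f_\alpha-f|\le L_0\alpha$. If $f$ is $L$-smooth, then so is $f_\alpha$, and $|f_\alpha-f|\le L\alpha^2/2$ and $\norm{\nabla f_\alpha-\nabla f}\le L\alpha$.
\end{lemma}

\section{Convergence Analysis for Algorithm~\ref{alg}}\label{sec:up}

The analysis starts from the first two moments of the estimator.

\begin{lemma}\label{lem:var}
If $f$ is Lipschitz or smooth, then $\EE[g_k\mid x_k]=\nabla f_\alpha(x_k)$. There is a universal $C_1\ge1$ for which the following hold.
\begin{enumerate}
\item If $f$ is $L_0$-Lipschitz and $\delta=L_0\alpha$, then $\EE\norm{g_k}^2\le C_1L_0^2$.
\item If $f$ is $L$-smooth and $\delta=L\alpha^2$, then $\EE\norm{g_k}^2\le C_1\big(\EE\norm{\nabla f_\alpha(x_k)}^2+L\delta\big)$.
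\end{enumerate}
\end{lemma}

Unlike \eqref{eq:resvar}, these bounds contain neither $d$ nor the noise. Both enter only through the length of a block.

\subsection{Convex Cases}

\begin{theorem}\label{thm:upcvx}
Algorithm~\ref{alg}, with restarts in the case of $\cF_3$, gives
\[
T_1\le C\frac{L_0^2R^2}{\eps^2}N(d,\eps),\qquad
T_2\le C\frac{LR^2}{\eps}N(d,\eps),\qquad
T_3\le C\frac L\mu\sum_{0\le i\le\log_2(3\Delta/\eps)}N(d,2^i\eps).
\]
\end{theorem}

\subsection{Smooth and Nonconvex Case}

\begin{theorem}\label{thm:upnc}
Algorithm~\ref{alg} gives $\displaystyle T_4\le C\frac{L\Delta}{\eps^2}N(d,\eps^2/L)$.
\end{theorem}

Independent noise has $N(d,\delta)=\max\{d,\lceil d^2\sigma_0^2/\delta^2\rceil\}$, and the two theorems then recover the first row of Table~\ref{tb}. Proposition~\ref{prop:N} gives the second row.

\section{Lower Bounds for All Algorithms}

\subsection{Convex Cases}\label{sec:lowcvx}

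We first limit what adaptive linear measurements reveal through correlated noise.

\begin{lemma}\label{lem:key}
Let $\theta\sim\cN(0,\frac2mI_m)$ and $\zeta\sim\cN(0,\Lambda)$ be independent, where $\Lambda\in\RR^{n\times n}$ may be singular. Suppose that we observe $\ip{\theta,\phi_t}+\zeta_t$ for $t=1,\dots,n$, where $\phi_t$ is a function of the earlier observations and $\norm{\phi_t}\le\rho$. Let $r=n$, or let
\begin{equation}\label{eq:r}
r\ge\#\{\text{eigenvalues of $\Lambda$ below $\lambda$}\}+\frac{2n\rho^2}{m\lambda}\quad\text{for some }\lambda>0.
\end{equation}
Then every function $\hat v$ of the observations with $\norm{\hat v}\le1$ satisfies, for all $s>0$,
\[
\PP\big(|\ip{\theta,\hat v}|>s\big)\le3\exp\big(r/2-s^2m/32\big).
\]
\end{lemma}

\begin{theorem}\label{thm:lowcvx}
Let Assumption~\ref{ass:gauss} hold and let $d\ge C$. Then $T_1,T_2,T_3\ge cN(d,\eps)$ and $T_4\ge cN(d,\eps^2/L)$.
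\end{theorem}

Together with Theorems~\ref{thm:upcvx} and~\ref{thm:upnc}, Lemma~\ref{lem:N} and Proposition~\ref{prop:N}, this determines the dimension dependence.

\begin{corollary}\label{cor:dim}
Let Assumption~\ref{ass:gauss} hold, and fix all parameters in Definition~\ref{def:class} except $d$. For each $i\in\{1,2,3,4\}$,
\[
T_i=\Theta\big(N(d,1)\big)\quad\text{as }d\to\infty,
\]
with constants that do not depend on the noise. If the noise has spectral density $S$, then, with constants that may depend on $S$:
\begin{enumerate}
\item $T_i=\Theta(d^2)$ if $\operatorname{ess\,inf}S>0$, and $T_i=o(d^2)$ otherwise;
\item $T_i=\Theta(d)$ if $S$ vanishes on an interval, and $T_i/d\to\infty$ if $S>0$ almost everywhere;
\item $T_i=\Theta(d^{1+\gamma})$ for zeros of order $\beta$.
\end{enumerate}
\end{corollary}

For $\cF_3$ the same results also determine the dependence on the accuracy. Suppose that $L/\mu$ is bounded and that the noise is Gaussian with zeros of order $\beta$. The sum in Theorem~\ref{thm:upcvx} is then $O\big(d\log(\Delta/\eps)+d(d\sigma_0^2/\eps^2)^\gamma\big)$. Hence
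\[
T_3=\Theta\big(d\,(d\sigma_0^2/\eps^2)^\gamma\big)\quad\text{whenever }d\ge C\text{ and }(d\sigma_0^2/\eps^2)^\gamma\ge\log(\Delta/\eps).
\]

\subsection{Smooth and Nonconvex Case}\label{sec:lownc}

The next theorem supplies the factor $L\Delta/\eps^2$ that Theorem~\ref{thm:lowcvx} lacks.

\begin{theorem}\label{thm:lownc}
Let Assumption~\ref{ass:gauss} hold, and let the noise have a spectral density. If
\begin{equation}\label{eq:dim}
d\ge C\,\frac{L\Delta}{\eps^2}\log\Big(d+\frac{L\sigma_0}{\eps^2}\Big)\quad\text{and}\quad d\ge2,
\end{equation}
then
\[
T_4\ge c\,\frac{L\Delta}{\eps^2}\cdot\frac{d}{\min\{1,\sC(p)\}},\qquad\text{where }p=\frac{\eps^4}{L^2d}.
\]
The bound still holds if the functions in $\cF_4$ must also be $\sqrt{L\Delta}$-Lipschitz.
\end{theorem}

\begin{remark}
Two difficulties shape the proof. First, an ordinary chain of $J$ hidden directions is visible from distance $\sqrt J$, and long queries can increase the signal power by a factor $J$. We place a hidden key in front of each direction. The key is visible only from a bounded distance, and the direction stays hidden until the key is found. Second, solving early stages reveals past noise, which helps to predict later noise. A determinant inequality bounds the total benefit of this prediction by the capacity.
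\end{remark}

\begin{corollary}\label{cor:nc}
For Gaussian noise with zeros of order $\beta$, and under \eqref{eq:dim},
\[
T_4=\Theta\left(\frac{dL\Delta}{\eps^2}\Big(1+\frac{dL^2\sigma_0^2}{\eps^4}\Big)^{1/(1+\beta)}\right).
\]
\end{corollary}

At $\beta=0$, this shows that the rate $d^2\sigma_0^2\eps^{-6}$ of \citet{ye} cannot be improved under independent noise in high dimension. At $\beta=2$ the optimal rate is $d^{4/3}\sigma_0^{2/3}\eps^{-10/3}$, although the noise satisfies the same variance assumptions.

\section{Conclusion}

Under additive stationary Gaussian noise with known covariance, the small eigenvalues of that covariance determine how one-point optimization scales with the dimension. The linear and quadratic rates of \citet{ye} are the ends of a continuum of optimal rates. For zeros of order $\beta$ we also obtained the optimal dependence on the accuracy, for well-conditioned strongly convex problems and for high-dimensional nonconvex problems. We have not determined that dependence for $\cF_1$ and $\cF_2$, or for $\cF_4$ when \eqref{eq:dim} fails. Unknown covariance and noise that depends on the query point are also outside our results.

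\appendix
\section{Some Useful Lemmas}

\begin{lemma}[\citealp{pisier}; \citealp{gordon}]\label{lem:gauss}
If $Y$ is a standard Gaussian vector and $\phi$ is locally Lipschitz with polynomial growth, then $\EE|\phi(Y)-\EE\phi(Y)|^4\le C\,\EE\norm{\nabla\phi(Y)}^4$. If $U$ has $d$ independent $\cN(0,Q)$ rows, then $\EE\norm U\le\sqrt{\tr Q}+\sqrt{d\norm Q}$.
\end{lemma}

\begin{lemma}\label{lem:jensen}
If the noise has spectral density $S$ and $\varphi:[0,\infty)\to[0,\infty]$ is convex, then $\tr\varphi(\Sigma_n)\le n\int\varphi(S)$.
\end{lemma}
\begin{proof}
Write $\hat v(\omega)=\sum_tv_te^{2\pi it\omega}$. A unit eigenvector $v$ has eigenvalue $\int|\hat v|^2S$, and $|\hat v|^2$ is a probability density. Jensen's inequality bounds $\varphi$ of this eigenvalue by $\int|\hat v|^2\varphi(S)$. Over an orthonormal basis, the functions $|\hat v|^2$ sum to $n$ pointwise.
\end{proof}

For Gaussian noise and an interval $I$ of times, let $\Lambda_I$ be the conditional covariance of $(\xi_t)_{t\in I}$ given $\xi_1,\dots,\xi_{\min I-1}$. This matrix is deterministic.

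\begin{lemma}\label{lem:split}
Let the noise be Gaussian with $\int\log_+(\lambda/S)<\infty$. For every partition of $\{1,\dots,T\}$ into intervals $I$,
\[
\sum_I\#\{\text{eigenvalues of $\Lambda_I$ below $\lambda/e$}\}\le T\int\log_+(\lambda/S).
\]
\end{lemma}
\begin{proof}
Here $S>0$ almost everywhere, so $\Sigma_T\succ0$. Put $\varphi(s)=\log_+(\lambda/s)$, a convex function. Obtain $\tilde\Sigma$ from $\Sigma_T$ by raising every eigenvalue below $\lambda$ to $\lambda$, and let $\tilde\Lambda_I$ be its conditional covariances. Schur complements are monotone in the semidefinite order. Hence $\tilde\Lambda_I\succeq\Lambda_I$, and all eigenvalues of $\tilde\Lambda_I$ are at least $\lambda$. Comparing ordered eigenvalues gives $\tr\varphi(\Lambda_I)\le\log(\det\tilde\Lambda_I/\det\Lambda_I)$. Determinants factor over successive Schur complements, so
\[
\sum_I\tr\varphi(\Lambda_I)\le\log\frac{\det\tilde\Sigma}{\det\Sigma_T}=\tr\varphi(\Sigma_T)\le T\int\varphi(S),
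\]
by Lemma~\ref{lem:jensen}. Finally, $\varphi\ge1$ below $\lambda/e$.
\end{proof}

\paragraph{Cutoffs.} Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le2$. For $B>0$ define
\[
\pi_B(x)=\Big(1-\psi\big(\norm x^2/B^2-1\big)\Big)x,\qquad
H_B(x)=\begin{cases}\norm x^2/2,&\norm x\le2B,\\ 2B\norm x-2B^2,&\norm x>2B.\end{cases}
\]
The map $\pi_B$ is the identity for $\norm x\le B$, vanishes for $\norm x\ge\sqrt2B$, and has norm at most $\sqrt2B$. Differentiation shows that its Jacobian has norm at most $C$ and is $(C/B)$-Lipschitz, in every dimension. The function $H_B$ is nonnegative, convex and $1$-smooth, with $\norm{\nabla H_B(x)}=\min\{\norm x,2B\}$.

\section{Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
Monotonicity follows from the definition. Next, $E_d(n)$ is the minimum of $\tr(\Pi\Sigma_n)$ over orthogonal projections $\Pi$ of rank $d$. Padding $\Pi$ with zeros shows that $E_d(n)$ is nonincreasing in $n$. Placing $j$ copies of $\Pi$ along the diagonal shows that $E_{jd}(jn)\le jE_d(n)$. In particular, $E_d(n)\le dE_1(l)$ for $n\ge dl$, which gives \eqref{eq:tdm}. For $n=N(d,\delta)$ we have
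\[
E_{jd}(j^2l^2n)\le\frac{jn\delta^2}d=\frac{j^2l^2n\,(\delta/l)^2}{jd},
\]
which gives \eqref{eq:double}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
Since $\Sigma_n$ is real symmetric, complex test vectors may be used in its Rayleigh quotients.

\emph{Part 1.} Let $s_*=\operatorname{ess\,inf}S$. From $\Sigma_n\succeq s_*I$ we get $N(d,\delta)\ge d^2s_*/\delta^2$. The Rayleigh quotient of $(e^{-2\pi it\omega})_{t\le l}$ is a Fej\'er mean of $S$ at $\omega$, and it converges to $S(\omega)$ almost everywhere. Thus $E_1(l)\to s_*$. Now let $d\to\infty$ and then $l\to\infty$ in \eqref{eq:tdm}.

\emph{Part 2.} Choose a $C^\infty$ function supported in the given interval and equal to $1$ on its middle half $\Omega$. Its Fourier partial sum $q_n$ of degree $n$ approximates it uniformly within $O(n^{-2})$, where constants in this paragraph depend on $w$. The form $v\mapsto\int_\Omega|\hat v|^2$ on $\mathbb C^n$ has eigenvalues in $[0,1]$ with sum $nw/2$. At least $nw/4$ of them are therefore at least $w/4$. For $v$ in the span of the corresponding eigenvectors, define $y$ by $\hat y=q_n\hat v$. All such $y$ are supported on the same $3n$ consecutive indices. For large $n$, using $|\hat v|^2\le n\norm v^2$,
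\[
\norm y^2\ge\frac w{16}\norm v^2,\qquad \int|\hat y|^2S\le O(n^{-3})\,\sigma_0^2\norm v^2.
\]
Take $n=\lceil4d/w\rceil$. The min--max principle gives $E_d(3n)=O(\sigma_0^2d^{-2})$, which is at most $3n\delta^2/d$ for large $d$.

For the other claim, apply Lemma~\ref{lem:jensen} with $n=N(d,\delta)$ and $\varphi(s)=(1-s/\lambda)_+$. It gives $d-E_d(n)/\lambda\le n\,|\{S<\lambda\}|$, and hence
\[
d/n\le|\{S<\lambda\}|+\delta^2/(d\lambda).
\]
Let $d\to\infty$ and then $\lambda\downarrow0$.

\emph{Part 3, upper bound.} Fix $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[1/4,3/4]$, and put $v_t=\chi(t/(l+1))$. Let $j$ be an integer with $2j>\beta$. We have $\norm v^2\ge cl$, and the $j$th finite difference of $v$ has squared norm $O(l^{1-2j})$. By Parseval's identity, $\int|\hat v|^2\operatorname{dist}(\omega,0)^{2j}=O(l^{-2j})\norm v^2$. H\"older's inequality gives the same bound with $\beta$ in place of $2j$. Modulating $v$ to a frequency in $Z$ yields $E_1(l)=O(\sigma_0^2l^{-\beta})$. Now use \eqref{eq:tdm} with $l=\lceil(1+d\sigma_0^2/\delta^2)^\gamma\rceil$.

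\emph{Part 3, lower bound.} Let $n=N(d,\delta)$, $p=\delta^2/d$ and $\lambda>0$. By Lemma~\ref{lem:jensen}, at most $n\int\log_+(\lambda/S)$ eigenvalues of $\Sigma_n$ are below $\lambda/e$. Since $E_d(n)\le np$, at most $enp/\lambda$ of the $d$ smallest are at least $\lambda/e$. Therefore $d\le en\,\sC(p)$. It remains to show that, for all $p>0$,
\begin{equation}\label{eq:cap}
\sC(p)=O\big((p/\sigma_0^2)^\gamma\big).
\end{equation}
For $\beta=0$, take $\lambda=\sigma_0^2/A$. For $\beta>0$, integration around each point of $Z$ gives $\int\log_+(\lambda/S)\le2\beta|Z|(A\lambda/\sigma_0^2)^{1/\beta}$, and we take $\lambda=\sigma_0^2(p/\sigma_0^2)^{\beta\gamma}$. Together with $n\ge d$, this finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We have $u_t\sim\cN(0,Q_{tt}I_d)$, so \eqref{eq:Q} gives $\EE\norm{\nu u_t}^2\le\alpha^2$. Hence $f_\alpha(x)=\EE f(x+Y)$ for a random vector with $\EE Y=0$ and $\EE\norm Y^2\le\alpha^2$. Averaging translates preserves convexity and smoothness, and Jensen's inequality gives $f_\alpha\ge f$ for convex $f$. The three error bounds follow by taking expectations in the Lipschitz bound for $f$, the first-order Taylor bound, and the Lipschitz bound for $\nabla f$.
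\end{proof}

\section{Proofs of Section~\ref{sec:up}}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $\xi^+,\xi^-\in\RR^{2n}$ be the noise in the two halves of the block. Put $s_t=\frac12\big(f(x_k+\nu u_t)-f(x_k-\nu u_t)\big)$. Then
\[
g_k=\frac{Us}{\nu d}+\frac{U(\xi^+-\xi^-)}{2\nu d}.
\]
The matrix $U$ is centered and independent of $(x_k,\xi^+,\xi^-)$, so the second term has conditional mean zero. Gaussian integration by parts gives $\EE_U[s_tu_t]=\nu Q_{tt}\EE_U\nabla f(x_k+\nu u_t)$ when $Q_{tt}>0$. Indices with $Q_{tt}=0$ contribute nothing. This proves unbiasedness.

Blocks start at deterministic times, so $\xi^+$ and $\xi^-$ each have covariance $\Sigma_{2n}$. Using $\EE[U^\top U]=dQ$ and \eqref{eq:Q},
\[
\EE\norm{\frac{U(\xi^+-\xi^-)}{2\nu d}}^2\le\frac{\tr(Q\Sigma_{2n})}{\nu^2d}=\frac{dE_d(n)}{\alpha^2n}\le\frac{\delta^2}{\alpha^2}.
\]
This equals $L_0^2$ in case 1 and $L\delta$ in case 2.

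For the first term, condition on $x_k$. Let $b=L_0$ in case 1 and $b=\norm{\nabla f_\alpha(x_k)}+L\alpha$ in case 2. Lemma~\ref{lem:smooth} and $\EE\norm{\nu u_t}^4\le3\alpha^4$ give $\EE\norm{\nabla f(x_k\pm\nu u_t)}^4\le Cb^4$. Each $s_t$ is odd in $u_t$, so it has mean zero, and Lemma~\ref{lem:gauss} gives $\EE s_t^4\le C\nu^4Q_{tt}^2b^4$. Since $Q\preceq I$, the norm $\norm U$ is a $1$-Lipschitz function of a standard Gaussian matrix. Both parts of Lemma~\ref{lem:gauss} then give $\EE\norm U^4\le Cd^2$. By Cauchy--Schwarz,
\[
\frac{\EE\norm{Us}^2}{\nu^2d^2}\le\frac1{\nu^2d^2}\sum_t\big(\EE\norm U^4\big)^{1/2}\big(\EE s_t^4\big)^{1/2}\le\frac{Cb^2}d\tr Q=Cb^2.
\]
Combining the two bounds proves the lemma.
\end{proof}

In the next two proofs it suffices, by Markov's inequality, to reach one third of the target in expectation. Lemma~\ref{lem:N} absorbs constant factors in $\delta$. The first run starts at $0$.

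\begin{proof}[Proof of Theorem~\ref{thm:upcvx}]
Let $x^*$ be a minimizer of $f$ of least norm, and let $\bar x$ be the output. Unbiasedness and convexity of $f_\alpha$ give
\begin{equation}\label{eq:dist}
\EE\norm{x_{k+1}-x^*}^2\le\EE\norm{x_k-x^*}^2-2\eta\,\EE[f_\alpha(x_k)-f_\alpha(x^*)]+\eta^2\EE\norm{g_k}^2.
\end{equation}
For $\cF_1$, take $\delta=L_0\alpha$ and $\eta=R/(L_0\sqrt{C_1K})$. Summing \eqref{eq:dist} and applying Lemmas~\ref{lem:smooth} and~\ref{lem:var} gives $\EE f(\bar x)-f^*\le L_0R\sqrt{C_1/K}+\delta$. Choose $\delta=\eps/6$ and $K=\lceil36C_1L_0^2R^2/\eps^2\rceil$.

For $\cF_2$ and $\cF_3$, take $\delta=L\alpha^2$ and $\eta=1/(2C_1L)$. The function $f_\alpha$ is $L$-smooth and at least $f^*$, so $\norm{\nabla f_\alpha}^2\le2L(f_\alpha-f^*)$. Thus $\eta^2\EE\norm{g_k}^2\le\eta\,\EE[f_\alpha(x_k)-f^*]+\eta\delta/2$. Also $f_\alpha(x^*)\le f^*+\delta/2$. Summing \eqref{eq:dist} now gives
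\begin{equation}\label{eq:stage}
\EE f(\bar x)-f^*\le\frac{\EE\norm{x_1-x^*}^2}{\eta K}+\frac{3\delta}2.
\end{equation}
For $\cF_2$, choose $\delta=\eps/9$ and $K=\lceil6R^2/(\eta\eps)\rceil$.

For $\cF_3$, run stages $j=0,\dots,j_0-1$, where $j_0=\lceil\log_2(3\Delta/\eps)\rceil$. Each stage starts from the previous output and uses $K=\lceil8/(\eta\mu)\rceil$ and $\delta_j=2^{-j}\Delta/6$. We have $\norm{x-x^*}^2\le2(f(x)-f^*)/\mu$. So \eqref{eq:stage} shows by induction that the expected gap after $j$ stages is at most $2^{-j}\Delta$. Since $\delta_j\ge2^{j_0-1-j}\eps/18$, the number of queries is as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upnc}]
Take $\delta=L\alpha^2$ and $\eta=1/(2C_1L)$. Smoothness and Lemma~\ref{lem:var} give
\[
\EE f_\alpha(x_{k+1})\le\EE f_\alpha(x_k)-\frac\eta2\EE\norm{\nabla f_\alpha(x_k)}^2+\frac{\eta L\delta}4.
\]
By Lemma~\ref{lem:smooth}, $f_\alpha(0)-\inf f_\alpha\le\Delta+\delta$ and $\norm{\nabla f}^2\le2\norm{\nabla f_\alpha}^2+2L\delta$. Summing over $k$ shows that the output satisfies
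\[
\EE\norm{\nabla f(\hat x)}^2\le\frac{4(\Delta+\delta)}{\eta K}+3L\delta.
\]
This is at most $\eps^2/3$ for $\delta=\eps^2/(18L)$ and $K=\lceil24(\Delta+\delta)/(\eta\eps^2)\rceil$.
\end{proof}

\section{Proofs of Section~\ref{sec:lowcvx}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\tau^2=2/m$, and let $X$ have rows $\phi_t^\top$. Given the past, each observation is a fixed linear functional of $(\theta,\zeta)$. By induction, the posterior of $(\theta,\zeta)$ is the Gaussian law obtained by treating the realized $X$ as fixed. The posterior of $\theta$ is therefore $\cN(\bar\theta,\tau^2(I-V))$ for some $\bar\theta$, where
\[
V=\tau^2X^\top(\tau^2XX^\top+\Lambda)^+X,\qquad 0\preceq V\preceq I .
\]

We claim that $\tr V\le r$ for every realization. If $r=n$, this follows from $\operatorname{rank}V\le n$. Otherwise, consider the subspace of vectors $v$ for which $Xv$ lies in the span of the eigenvectors of $\Lambda$ with eigenvalue at least $\lambda$. Its codimension is at most the count in \eqref{eq:r}. On this subspace,
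\[
v^\top Vv\le\tau^2\sup_y\big\{2y^\top Xv-y^\top\Lambda y\big\}\le\tau^2\norm{Xv}^2/\lambda.
\]
Sum over an orthonormal basis of the subspace, using $\tr(X^\top X)\le n\rho^2$, and use $V\preceq I$ on its complement. The claim follows.

A Gaussian integral now gives
\[
\EE\big[e^{\norm\theta^2/(4\tau^2)}\,\big|\,\text{observations}\big]
=\frac{2^{m/2}}{\sqrt{\det(I+V)}}\exp\Big(\frac{\bar\theta^\top(I+V)^{-1}\bar\theta}{2\tau^2}\Big)
\ge2^{m/2}e^{-r/2}e^{\|\bar\theta\|^2/(4\tau^2)}.
\]
The left side has mean $2^{m/2}$. By Markov's inequality, $\PP(\|\bar\theta\|>s/2)\le e^{r/2-s^2m/32}$. Given the observations, $\langle\theta-\bar\theta,\hat v\rangle$ is centered Gaussian with variance at most $\tau^2$. Its absolute value exceeds $s/2$ with probability at most $2e^{-s^2m/16}$. Adding the two probabilities proves the lemma.
\end{proof}

Both lower bounds below use a random objective and bound the success probability for each fixed seed of the algorithm. We use the standard fact that $\theta\sim\cN(0,\frac2mI_m)$ satisfies $1\le\norm\theta\le2$ with probability at least $1-2e^{-cm}$.

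\begin{proof}[Proof of Theorem~\ref{thm:lowcvx}]
Let $\theta\sim\cN(0,\frac2dI_d)$. Choose a universal $B\ge3$ such that the Hessian of $\ip{\theta,\pi_B(\cdot)}$ has norm at most $1/2$ whenever $\norm\theta\le2$. Define
\[
G_\theta(x)=\begin{cases}H_B(x)-\ip{\theta,\pi_B(x)}&\text{for }\cF_1,\cF_2,\\ \norm x^2/2-\ip{\theta,\pi_B(x)}&\text{for }\cF_3,\end{cases}
\qquad f(x)=8\eps\,G_\theta(x/a).
\]
Take $a=R/2$ for $\cF_1$ and $\cF_2$, and $a=2\sqrt{\eps/\mu}$ for $\cF_3$.

Suppose that $1\le\norm\theta\le2$. The support of $\pi_B$ lies inside the region where $H_B$ is quadratic, so $G_\theta$ is convex and $\frac32$-smooth. The first version is $C$-Lipschitz, and the second is $\frac12$-strongly convex. For $\norm x\le B$, both equal $(\norm{x-\theta}^2-\norm\theta^2)/2$. Thus $f$ has minimizer $a\theta$ and $f(0)-f^*\le16\eps$. It belongs to the required class when $c_0$ is small. By convexity, a successful output has $\norm{\hat x/a-\theta}\le1/2$. Then $\hat v=\hat x/\norm{\hat x}$ satisfies $|\ip{\theta,\hat v}|\ge\sqrt3/2$.

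After subtracting a known term, each answer is a linear measurement as in Lemma~\ref{lem:key}, with $\rho=8\sqrt2B\eps$ and $\Lambda=\Sigma_T$. Put $j=\lceil d/400\rceil$ and suppose that $T<N(j,\rho)$. If $T<j$, use $r=T$. Otherwise $E_j(T)>T\rho^2/j$, so fewer than $j$ eigenvalues are below $\lambda=T\rho^2/j^2$. We may then use $r=j+2j^2/d\le2j$. In either case, Lemma~\ref{lem:key} with $s=1/2$ shows that
\[
\PP\big(1\le\norm\theta\le2\text{ and success}\big)\le3e^{j-d/128}.
\]
For $d\ge C$ this is less than $\frac23\PP(1\le\norm\theta\le2)$, so the algorithm does not meet the requirement of Definition~\ref{def:class}. Hence $T_i\ge N(j,\rho)\ge cN(d,\eps)$ for $i\le3$, by Lemma~\ref{lem:N}.

Finally, $\cF_4$ contains $\cF_3$ with $\mu=L/3$. On that subclass, $\norm{\nabla f(\hat x)}\le\eps$ implies $f(\hat x)-f^*\le3\eps^2/(2L)$. The construction above applies at this accuracy once $\Delta\ge24\eps^2/L$, and it gives the bound for $T_4$.
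\end{proof}

\section{Proofs of Section~\ref{sec:lownc}}

We first construct the hard function. Put $M=200$ and define
\begin{gather*}
\Gamma(z)=M\int_{-\infty}^z\psi(t-2)\,dt,\qquad h(z)=4\int_{-\infty}^z\psi(t+2)\psi(4-t)\,dt,\\
D(w,z)=\big(1-\psi(z-3)\big)\big(48-h(w)-\psi(w-1)h(z)\big).
\end{gather*}
Then $\Gamma=0$ on $(-\infty,2]$, $0\le\Gamma'\le M$, and $\Gamma'=M$ on $[3,\infty)$. Also $0\le h\le24$ and $0\le h'\le4$, with $h'=4$ on $[-1,3]$. Writing $D_w,D_z$ for partial derivatives, we obtain:
\begin{itemize}
\item[(D1)] $0\le D\le48$, $-52\le D_w\le0$ and $D_z\le0$ everywhere, and $D=0$ for $z\ge4$;
\item[(D2)] for $z\in[-1,3]$, we have $D_w\le-4$ if $w\in[-1,2]$, and $D_z=-4$ if $w\ge2$;
\item[(D3)] $D(w,z)=48-h(0)-4w$ for $|w|\le1$ and $z\le3$.
\end{itemize}

Let $m=\lfloor d/2\rfloor$ and write points as $(a,b)\in\RR^{d-m}\times\RR^m$. Take orthonormal \emph{directions} $v_1,\dots,v_J\in\RR^{d-m}$ and \emph{keys} $\theta_1,\dots,\theta_J\in\RR^m$. Put $z_j=\ip{v_j,a}$ and $w_j=\ip{\theta_j,b}$. Let $P_j$ project onto $\{v_1,\dots,v_{j-1}\}^\perp$. Define
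\[
A_j=1-\psi\Big(\sum_{i<j}(5-z_i)_+^2\Big),\quad
O_j=\psi\Big(\sum_{i>j}(z_i-1)_+^2\Big),\quad
W_j=\psi\Big(\frac{\norm{P_ja}^2+\norm b^2}{M^2}-1\Big).
\]
These indicate, respectively, that all earlier directions are active, that a later direction is active, and that the point is far from the span of the earlier directions. Finally, set
\begin{gather*}
q_j=1-W_j(1-O_j),\qquad \Phi_j=A_j\,q_j\,D(w_j,z_j),\qquad F=\sum_{j=1}^J\big(\Phi_j-\Gamma(z_j)\big),\\
G(x)=H_B(x)+F(\pi_B(x)),\qquad B=C_2\sqrt J,
\end{gather*}
where $C_2$ is a large universal constant. From now on, the quantities $a,b,z_j,w_j$ attached to a point $x$ are those of $\pi_B(x)$.

\begin{lemma}\label{lem:chain}
Suppose that $1\le\norm{\theta_j}\le2$ for all $j$. For a universal $\ell\ge1$, the function $G$ is $\ell$-smooth and $\ell\sqrt J$-Lipschitz, and $G(0)-\inf G\le\ell J$. Moreover, $\norm{\nabla G(x)}\ge1/2$ whenever $z_J\le1$.
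\end{lemma}

\begin{proof}
\emph{Regularity.} Each of $1-A_j$, $O_j$, $W_j$ has the form $\psi(s)$ or $\psi(s-1)$. In each case $s\ge0$ is $2$-smooth with $\norm{\nabla s}\le2\sqrt s$, and the derivatives of $\psi$ vanish unless $s\le2$. These three functions therefore have bounded values, bounded gradients and Lipschitz gradients, with universal constants. The same holds for $D(w_j,z_j)$, and hence for $\Phi_j$.

The function $\Phi_j$ is nonnegative. It is positive only if $z_j<4$ and $z_i>4$ for all $i<j$. So at most one $\Phi_j$ is positive at any point. The others attain their minimum there and have zero gradient. Comparing the gradients of $\sum_j\Phi_j$ at two points thus involves at most two terms, and this sum is $C$-smooth and $C$-Lipschitz. By orthonormality, $\sum_j\Gamma(z_j)$ is $2M$-smooth and $M\sqrt J$-Lipschitz. Hence $F$ is $C$-smooth and $C\sqrt J$-Lipschitz. The regularity claims for $G$ follow from the properties of $\pi_B$ and $H_B$. In particular, $G(0)-G(x)\le F(0)-F(\pi_B(x))\le C\sqrt JB$.

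\emph{Gradient bound.} If $\norm x>B$, then $\norm{\nabla G(x)}\ge B-C\sqrt J\ge1$ by the choice of $C_2$. So let $\norm x\le B$, where $\nabla G(x)=x+\nabla F(x)$. Suppose that $z_J\le1$ and $\norm{\nabla G(x)}<1/2$. Let $j$ be the first index with $z_j\le4$. Then $\nabla\Phi_i(x)=0$ for $i\ne j$.

If some $i<j$ has $z_i<5$, then $4<z_i<5$. Only the factor $A_j$ of $\Phi_j$ varies along $v_i$, and its derivative there is at most $4$. This gives $\partial_{v_i}G\le5-M+4\cdot48=-3$, a contradiction. Hence $A_j=1$.

Let $\psi'_W$ be the value of $\psi'$ at the argument of $W_j$, and put
\[
\chi=1-2D(w_j,z_j)(1-O_j)\psi'_W/M^2\in[0.99,1].
\]
Differentiation gives
\begin{equation}\label{eq:partials}
\partial_{v_j}G=\chi z_j-\Gamma'(z_j)+q_jD_z,\qquad \nabla_bG=\chi b+q_jD_w\theta_j .
\end{equation}
By (D1), the first expression is at most $-0.99$ if $z_j\le-1$ or $z_j\in[3,4]$. Thus $z_j\in(-1,3)$. The second expression gives $\norm b\le(1/2+104)/0.99<106$.

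We next show that $q_j=\chi=1$. This is immediate if $O_j=1$. If $O_j<1$, then $z_i<2$ and $\Gamma'(z_i)=0$ for all $i>j$. For $y=P_{j+1}a$ we have $\ip{\nabla_aO_j,y}\ge0$, and therefore $\ip{\nabla_aG,y}\ge\chi\norm y^2$. It follows that $\norm y<1$ and
\[
\norm{P_ja}^2+\norm b^2<10+106^2<M^2.
\]
So $W_j=\psi'_W=0$, and again $q_j=\chi=1$.

Taking the inner product of $\nabla_bG$ with $\theta_j$ now gives $\big|w_j+D_w\norm{\theta_j}^2\big|<1$. By (D1) this excludes $w_j\le-1$, and by (D2) it excludes $w_j\in[-1,2]$. Hence $w_j>2$. Then (D2) and \eqref{eq:partials} give $\partial_{v_j}G\le3-4=-1$, a contradiction.
\end{proof}

Call $x$ \emph{$j$-blind} if $z_i\le1$ for all $i\ge j$, and either $\norm b>2M$ or $|w_j|\le1$.

\begin{lemma}\label{lem:blind}
For each $j$ there are a function $\bar G_j$ and a vector field $\phi_j$, both determined by $(v_i,\theta_i)_{i<j}$, with the following properties. We have $\norm{\phi_j}\le6M$ everywhere, and at every $j$-blind point
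\[
G(x)=G_j(x):=\bar G_j(x)+\ip{\theta_j,\phi_j(x)}.
\]
\end{lemma}

\begin{proof}
At a $j$-blind point, $\Gamma(z_i)=0$ for $i\ge j$, and $A_i=0$ for $i>j$. The indices from $j$ onward contribute nothing to any $O_i$. The terms of $F$ with index below $j$ can therefore be computed from $(v_i,\theta_i)_{i<j}$ by omitting those indices. Since $O_j=0$, the remaining term is
\[
\Phi_j=A_j(1-W_j)\big(48-h(0)-4\ip{\theta_j,b}\big).
\]
Indeed, both sides vanish if $\norm b>2M$, and (D3) applies otherwise. The factors $A_j$ and $W_j$ involve only $v_1,\dots,v_{j-1}$. Use these formulas to define $G_j$ at every point, with $\phi_j=-4A_j(1-W_j)b$. This vector vanishes unless $\norm b\le\sqrt2M$, so its norm is at most $6M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lownc}]
\emph{Scaling.} Set
\[
J=\Big\lfloor\frac{L\Delta}{9\ell^2\eps^2}\Big\rfloor,\qquad f(x)=\frac{9\ell\eps^2}L\,G\Big(\frac{Lx}{3\ell\eps}\Big).
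\]
We have $J\ge2$ for small $c_0$. By \eqref{eq:dim}, $J\le d/4$ and $d$ exceeds any universal constant that we need. Draw $(v_j)$ as a uniformly random orthonormal frame. Independently draw $\theta_j\sim\cN(0,\frac2mI_m)$ for each $j$. We identify a point $x$ with its rescaling $Lx/(3\ell\eps)$.

If all keys have norm in $[1,2]$, Lemma~\ref{lem:chain} shows that $f\in\cF_4$ and that $f$ is $\sqrt{L\Delta}$-Lipschitz. It also shows that $\norm{\nabla f}\ge3\eps/2$ wherever $z_J\le1$. After scaling, the vectors $\phi_j$ have norm at most $\rho=54M\ell\eps^2/L$. Thus $2\rho^2/m\le C_3p$ for a universal $C_3\ge1$.

Let $T_0=L\Delta\eps^{-2}d/\min\{1,\sC(p)\}$, and consider an algorithm with $T\le cT_0$ queries. Jensen's inequality gives $\int\log_+(\lambda/S)\ge1$ whenever $\lambda\ge e\sigma_0^2$. Hence $\sC(p)\ge\min\{1,p/(e\sigma_0^2)\}>0$. It follows from \eqref{eq:dim} that $d\ge C'J\log T_0$, where $C'$ can be made as large as we wish.

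\emph{Partition of time.} Put $r_0=m/(128M^2)$. We split $\{1,\dots,T\}$ into at most $J$ deterministic consecutive intervals $I_1,I_2,\dots$. We do so in such a way that, on each interval $I$, Lemma~\ref{lem:key} applies to $\Lambda_I$ with some $r\le r_0$.

If $\sC(p)\ge1$, use intervals of length $\lfloor r_0\rfloor$, the last possibly shorter. For small $c$ there are at most $J$ of them.

If $\sC(p)<1$, choose $\lambda$ with $p/\lambda+\int\log_+(\lambda/S)\le2\sC(p)$. Give an interval the cost
\[
r(I)=\#\{\text{eigenvalues of $\Lambda_I$ below $\lambda/e$}\}+eC_3|I|p/\lambda .
\]
This satisfies \eqref{eq:r} with threshold $\lambda/e$. Extending $I$ by one step to the right adds one row and column to $\Lambda_I$. By interlacing, the cost then rises by at most $1+2eC_3\le r_0/2$. Proceed from left to right, and close each interval as soon as its cost reaches $r_0/2$. Every cost is then at most $r_0$. By Lemma~\ref{lem:split}, the costs sum to at most $2eC_3T\sC(p)$. The number of intervals is therefore at most $1+4eC_3T\sC(p)/r_0$, which is at most $J$ for small $c$.

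\emph{A simulated run.} Fix the algorithm's seed. At each time $t\in I_j$, answer its query using $G_j$ in place of $G$, with the same scaling and the same noise $\xi_t$. We show that, with high probability, every query in $I_j$ in this run is $j$-blind.

A query in $I_j$ is a function of $v_1,\dots,v_{j-1}$, the keys and the noise. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. Since $\norm a\le\sqrt2B$, the spherical cap bound gives
\[
\PP(z_i>1)\le e^{-d/(16B^2)}\le e^{-cd/J}.
\]
No $G_j$ involves $v_J$, so the same bound holds for $z_J$ at the output.

For the key $\theta_j$, condition instead on $(v_i,\theta_i)_{i<j}$ and on all noise before $I_j$. These determine the earlier answers, as well as $\bar G_j$ and $\phi_j$. The key $\theta_j$ keeps its prior law. The noise on $I_j$ is independent of it and is Gaussian, with known mean and covariance $\Lambda_{I_j}$. After known terms are subtracted, the answers on $I_j$ have exactly the form in Lemma~\ref{lem:key}. For any one query in $I_j$, apply that lemma with $\hat v=b\,\mathbf 1\{\norm b\le2M\}/(2M)$ and $s=1/(2M)$. Since $s^2m/32=r_0$, we get
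\[
\PP\big(\norm b\le2M\text{ and }|w_j|>1\big)\le3e^{-r_0/2}.
\]

\emph{Conclusion.} Let $\mathcal E$ be the event that every simulated query in each $I_j$ is $j$-blind, that the simulated output has $z_J\le1$, and that all keys have norm in $[1,2]$. A union bound and $d\ge C'J\log T_0$ give
\[
\PP(\mathcal E^c)\le(T+1)Je^{-cd/J}+3Te^{-r_0/2}+2Je^{-cm}\le\frac1{10}.
\]
On $\mathcal E$, Lemma~\ref{lem:blind} and induction on $t$ show that the true run equals the simulated run. Its output then has gradient norm at least $3\eps/2$. The algorithm thus succeeds with probability at most $1/10$ under our prior. An algorithm that succeeded with probability $2/3$ on every $\sqrt{L\Delta}$-Lipschitz member of $\cF_4$ would succeed with probability at least $\frac23\cdot\frac9{10}$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
The upper bound follows from Theorem~\ref{thm:upnc} and part 3 of Proposition~\ref{prop:N}. For the lower bound, \eqref{eq:cap} gives $1/\min\{1,\sC(p)\}=\Omega\big((1+\sigma_0^2/p)^\gamma\big)$. Substitute $p=\eps^4/(L^2d)$ in Theorem~\ref{thm:lownc}.
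\end{proof}

\end{document}
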